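# STATE–CONTEXT EXCHANGE LAWS FOR FINITE-MEMORY PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear predictor with $r$ states can store the last $r$ observations, so the best state defect is at most the context defect at length $r$. We ask what else the context curve says about the state curve. Scalar Gaussian processes with the same context curve and innovation variance differ only in the signs of their partial autocorrelations, so the question has a canonical typical case. For independent fair signs and every $\lambda>2$, we prove the converse bound

$$\mathcal E_r^{\rm LTI}\ \ge\ c_\lambda\,\mathcal E_{\rm ctx}(\lambda r)\qquad(r\text{ large}).$$

It holds with probability at least $2/5$ for every context curve, and almost surely for convex curves with mild decay. The threshold $2$ is sharp: for regular curves that decay faster than every power and at most exponentially, one state is almost surely worth $2+o(1)$ lags. Power-law context curves typically give state curves with the same exponent. In particular, almost every process with the context curve of fractional noise has state defect of order $1/r$. For curves $\exp(-\kappa L^p)$ with $p>1$, the signs cease to matter, and one state is worth $(1+p)^{1/p}$ lags for every process.

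## 1. Introduction

A sequence model can keep its past in a window, as attention does, or in a recurrent state, as state-space architectures do. The framework of [1] measures both choices by their excess risk over the full-past predictor. This produces a context curve $\mathcal E_{\rm ctx}(L)$ and a state curve $\mathcal E_r^{\rm LTI}$, linked by the shift-register bound $\mathcal E_r^{\rm LTI}\le\mathcal E_{\rm ctx}(r)$.

On standard examples this bound is very weak. An invertible MA(1) process needs infinitely many lags but only one state. Fractional noise has context defect of order $1/L$, while Song [2] obtains the rate $e^{-\Theta(\sqrt r)}$ for truncated $r$-state kernels.

The context curve, however, depends only on the moduli of the partial autocorrelation function (PACF) [1, Theorem 5.13]. Each of these examples therefore belongs to a continuum of processes with exactly the same context defects. This suggests the question studied here:

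> *Among all processes with a given context curve, how many lags is one state worth?*

The answer has three parts.

(i) For typical signs, a state is worth at most $2+\delta$ lags, for any $\delta>0$, up to a constant factor in the defect (Theorems 4.2 and 4.4).

(ii) For all signs, states improve on lags along a subsequence when the curve is a power law of exponent greater than one. The gain is explicit (Theorem 5.3).

(iii) For regular curves beyond power laws, the exchange rate has a limit. It is almost surely $2$ up to exponential decay, and always $(1+p)^{1/p}$ for decay $\exp(-\kappa L^p)$ with $p>1$ (Theorems 6.1 and 6.3).

The number two has appeared in two related settings. Parfenov [3] and Prokhorov [4], proving a conjecture of Gonchar, showed that rational approximation of an analytic function achieves the square of the classical geometric rate along a subsequence. Over a finite field, the shortest linear recurrence generating $N$ random symbols has length asymptotic to $N/2$ [7]. The first result gives only upper bounds, and the second concerns exact generation. Our main step is a lower bound for approximate prediction with the sharp threshold. It needs neither analyticity nor bounds on the spectral density.

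## 2. General Setting and Main Definitions

Let $m$ be normalized arc measure on the unit circle $\mathbb T$, and let $\|\cdot\|$ be the norm of $L^2(m)$. Consider a real centered stationary Gaussian process with spectral measure $\mu=w\,dm+\mu_s$ and $\log w\in L^1$. We scale it to have innovation variance one. Then $w=|D|^2$, where $D\in H^2$ is outer and $D(0)=1$. Put $A=1/D$.

Let $A_L(z)=1-\sum_{j\le L}\phi_{L,j}z^j$ be the error filter of the best predictor from $L$ lags. Its error variance is $v_L=\int|A_L|^2d\mu$, and the PACF is $\alpha_L=\phi_{L,L}$.

**Definition 2.1** (Context curve). The *context curve* is $\mathcal E_{\rm ctx}(L)=v_L-1$. Noninteger arguments are rounded down. We assume throughout that the curve never vanishes.

A stable $r$-state predictor has symbol $R(z)=c^\top(I-zF)^{-1}b$, where the data are real and the $r\times r$ matrix $F$ has spectral radius less than one. The corresponding error filters $1-zR$ form the class

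$$\mathcal G_r=\{P/Q:\ P,Q\in\mathbb R[z],\ \deg P,\deg Q\le r,\ P(0)=Q(0)=1,\ Q\ne0\text{ on }\overline{\mathbb D}\}.$$

**Definition 2.2** (State curve). The *state curve* is

$$\mathcal E_r=\mathcal E_r^{\rm LTI}=\inf_{G\in\mathcal G_r}\int|G|^2d\mu-1.$$

Since $GD\in H^2$ takes the value one at the origin,

$$\|GD-1\|^2\le\int|G|^2d\mu-1,\tag{2.1}$$

with equality if $\mu_s=0$. Since $A_r\in\mathcal G_r$, we have $\mathcal E_r\le\mathcal E_{\rm ctx}(r)$.

**Definition 2.3** (Exchange rate). The *exchange rate* at dimension $r$ is

$$\Lambda_r=\frac1r\min\{L:\mathcal E_{\rm ctx}(L)\le\mathcal E_r\},$$

with $\Lambda_r=\infty$ if $\mathcal E_r=0$.

**Theorem 2.4** (Imported classical baseline: Szegő–Verblunsky theory [8]).

(i) *The PACF is a bijection from these processes onto the square-summable sequences in $(-1,1)$, and $v_L=\prod_{n>L}(1-\alpha_n^2)^{-1}$.*

(ii) *The polynomial $A_n$ has no zeros in $\overline{\mathbb D}$. With $\Theta_n=z^{n+1}\overline{A_n}/A_n$ on $\mathbb T$, one has $A_n=A_{n-1}(1-\alpha_n\Theta_{n-1})$.*

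(iii) *The polynomials $z^k\overline{A_k}/\sqrt{v_k}$, $0\le k\le N$, are orthonormal for the measure $v_N|A_N|^{-2}dm$.*

(iv) *If $\sum|\alpha_n|<\infty$, then $\mu_s=0$ and $A,D\in H^\infty$.*

By (i), prescribing the context curve is the same as prescribing $\rho_n=|\alpha_n|$.

**Definition 2.5** (Sign ensemble). The *sign ensemble* of a context curve is the random process law with PACF $\alpha_n=\epsilon_n\rho_n$, where the $\epsilon_n$ are independent fair signs.

All probabilities and expectations below refer to these signs. The predictor is optimized after the signs are drawn. We write

$$\tau_N=\sum_{n>N}\rho_n^2,\qquad g_N(z)=\sum_{j\ge0}\alpha_{N+1+j}z^j.$$

Then $\tau_N\le\mathcal E_{\rm ctx}(N)$ and $\mathcal E_{\rm ctx}(N)\sim\tau_N$.

## 3. Two Processes with a Common Window

We compare two processes whose PACFs agree up to lag $N$. The ratio of their spectral densities oscillates at frequency about $N$ or higher. Two $r$-state models can account for only $2r$ of these oscillations.

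### 3.1. The window space

Let $K_N=\{p/A_N:p\in\mathbb C[z],\ \deg p\le N\}\subset H^2$. By Theorem 2.4(iii), the functions $\sqrt{v_N/v_k}\,z^k\overline{A_k}/A_N$ form an orthonormal basis of $K_N$. The average of their squared moduli is

$$J_N=\frac1{N+1}\sum_{k=0}^N\frac{v_N|A_k|^2}{v_k|A_N|^2},\qquad\int J_N\,dm=1.$$

**Lemma 3.1** (Near-uniformity of the window density). *For every choice of signs,*

$$\int|J_N-1|\,dm\le\omega_N:=\frac{10}{N+1}\sum_{k=0}^N\sqrt{\mathcal E_{\rm ctx}(k)},\qquad\|J_N\|_\infty\le\prod_{n\le N}(1-\rho_n)^{-2}=e^{o(\sqrt N)}.$$

*Moreover, $\omega_N\downarrow0$ and $\omega_N\ge\sqrt{\tau_N}$.*

*Proof.* The function $A_kD$ is outer and equals one at the origin. By (2.1),

$$\int\log_-|A_kD|\,dm=\int\log_+|A_kD|\,dm\le\sqrt{\mathcal E_{\rm ctx}(k)}.$$

Also $\log v_k\le\sqrt{\mathcal E_{\rm ctx}(k)}$. If $y_k$ is the $k$th summand in $J_N$, then

$$(1-y_k)_+\le\log_-y_k\le\log v_k+2\log_-|A_kD|+2\log_+|A_ND|.$$

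The right side has integral at most $5\sqrt{\mathcal E_{\rm ctx}(k)}$. The first bound follows because $\int|J_N-1|=2\int(1-J_N)_+$.

The second bound follows from Theorem 2.4(ii), since square summability gives $\sum_{n\le N}\rho_n=o(\sqrt N)$. The last assertions hold because the context curve decreases to zero. □

**Lemma 3.2** (Linearization beyond the window). *Suppose $\tau_N\le1/4$. Fix $\epsilon_1,\dots,\epsilon_{N+1}$, and let the later signs be independent and fair. Then, with an absolute constant $C$,*

$$\mathbb E\int\Big(\log|A/A_N|+\operatorname{Re}(\Theta_Ng_N)\Big)^2J_N\,dm\le C\tau_N^2.$$

*Proof.* Fix $z\in\mathbb T$ and put $\ell_n=\sum_{N<k\le n}\log(1-\alpha_k\Theta_{k-1})$. Then

$$A_n=A_Ne^{\ell_n},\qquad\Theta_n=z^{n-N}\Theta_Ne^{-2i\operatorname{Im}\ell_n},\qquad\Big|\ell_n+\sum_{N<k\le n}\alpha_k\Theta_{k-1}\Big|\le\tau_N.$$

The factor $\Theta_{k-1}$ is unimodular and depends only on the signs before $k$. The terms $\alpha_k\Theta_{k-1}$ are therefore orthogonal, which gives $\mathbb E|\ell_n|^2\le3\tau_N$. The same orthogonality gives

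$$\mathbb E\Big|\sum_{N<k\le n}\alpha_k\big(\Theta_{k-1}-z^{k-1-N}\Theta_N\big)\Big|^2\le4\sum_{N<k\le n}\rho_k^2\,\mathbb E|\ell_{k-1}|^2\le12\tau_N^2.$$

Hence

$$\mathbb E\Big|\ell_n+\Theta_N\sum_{N<k\le n}\alpha_kz^{k-1-N}\Big|^2\le C\tau_N^2.$$

Take real parts and integrate against $J_N$, which is nonrandom under our conditioning. By (2.1), $A_n\to A$ in measure for each sign sequence. Fatou's lemma completes the proof. □

### 3.2. A rational contrast

Primes will denote objects attached to a second process. Define

$$\psi=\frac{|A'|^2-|A|^2}{|A'|^2+|A|^2}=\tanh\log|A'/A|,\qquad T_b(x)=\frac{x}{1+ix/b}\quad(0<b\le1).$$

On the real line, $T_b$ is $1$-Lipschitz, its range has diameter at most $b$, and $|T_b(x)-x|\le x^2/b$.

**Lemma 3.3** (Contrast of two predictors). *For $G,G'\in\mathcal G_r$, put*

$$h=\frac{|G'|^2-|G|^2}{|G'|^2+|G|^2}\quad\text{on }\mathbb T.$$

*Then $T_b(h)$ is a rational function with no pole on $\mathbb T$ and at most $2r$ poles in $\mathbb D$. Moreover,*

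$$\|\psi-h\|^2\le4\big(\|GD-1\|^2+\|G'D'-1\|^2\big).$$

*Proof.* After clearing denominators, $h$ is a ratio of trigonometric polynomials of degree at most $2r$. It is thus rational of degree at most $4r$. It is real and bounded on $\mathbb T$, so its poles avoid $\mathbb T$ and are symmetric about it. At most $2r$ of them lie in $\mathbb D$.

The function $1+ih/b$ has real part one on $\mathbb T$, hence winding number zero. It therefore has at most $2r$ zeros in $\mathbb D$. These are the poles of $T_b(h)$ there.

Let $\vartheta$ and $\vartheta'$ be the polar angles of the vectors $(|A'|,|A|)$ and $(|G'|,|G|)$. Then $\psi=\cos2\vartheta$ and $h=\cos2\vartheta'$. The line of angle $\vartheta'$ contains the point $(|G'D'|\cos\vartheta,\,|GD|\sin\vartheta)$, and its distance from $(\cos\vartheta,\sin\vartheta)$ is $|\sin(\vartheta-\vartheta')|$. Thus

$$|\psi-h|\le2|\sin(\vartheta-\vartheta')|\le2\max\big(|GD-1|,\,|G'D'-1|\big).$$

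Squaring and integrating proves the claim. □

### 3.3. The pair inequality

**Theorem 3.4** (Pair inequality). *Suppose $\tau_N\le1/4$. Let $\epsilon,\epsilon'$ be random sign sequences whose first $N+1$ entries are fixed and whose first $N$ entries agree. Within each sequence, let the later entries be independent and fair. The two sequences may depend on each other. Put*

$$g=g_N-g_N',\qquad S=\mathcal E_r+\mathcal E_r',\qquad\Delta(t)=1-\frac{2r}{N+1}-\omega_N-m\{|g|<t\}.$$

*There is a random variable $Z\ge0$, with $\mathbb EZ$ bounded by an absolute constant, such that for all $t>0$,*

$$t^2\Delta(t)\le48S+\tau_N\sqrt{\omega_N}\,Z,\tag{3.1}$$

$$t^2\Delta(t)\le48\|J_N\|_\infty S+\tau_N^2Z.\tag{3.2}$$

*Proof.* The two processes share $A_N$, $\Theta_N$ and $J_N$. Put

$$y=\operatorname{Re}(\Theta_Ng),\qquad\xi=\log|A'/A|-y.$$

Fix $G,G'\in\mathcal G_r$, and let $V\subset K_N$ consist of the functions vanishing at the poles of $T_b(h)$ in $\mathbb D$, with multiplicity. By Lemma 3.3, $\dim V\ge N+1-2r$.

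Let $P_-$ be the projection onto negative frequencies. For $k=p/A_N\in V$, the function $\overline{\Theta_N}k=\bar z^{N+1}p/\overline{A_N}$ is bounded and has only negative frequencies. Consequently,

$$P_-(yk)=\tfrac12\overline{\Theta_Ng}\,k,\qquad P_-(T_b(h)k)=0.$$

It follows that

$$\int|g|^2|k|^2dm\le4\int|y-T_b(h)|^2|k|^2dm.$$

Sum this over an orthonormal basis of $V$ and divide by $N+1$. The resulting weight $\widetilde J$ satisfies $0\le\widetilde J\le J_N$ and $\int\widetilde J\,dm\ge1-2r/(N+1)$. By Lemma 3.1, its integral over $\{|g|<t\}$ is at most $m\{|g|<t\}+\omega_N$. Hence

$$t^2\Delta(t)\le\int|g|^2\widetilde J\,dm\le4\int|y-T_b(h)|^2J_N\,dm.$$

We have $\psi=\tanh(y+\xi)$ and $|\tanh y-y|\le y^2$. Therefore $|T_b(\psi)-y|\le|\xi|+2|g|^2/b$, and

$$t^2\Delta(t)\le\frac{Y}{b^2}+12\int|T_b(\psi)-T_b(h)|^2J_N\,dm,\qquad Y:=\int\big(12\xi^2+48|g|^4\big)J_N\,dm.$$

Lemma 3.2 and Khinchin's inequality, applied to each sequence separately, give $\mathbb EY\le C\tau_N^2$. The remaining integral is at most each of

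$$\|\psi-h\|^2+b^2\omega_N\qquad\text{and}\qquad\|J_N\|_\infty\|\psi-h\|^2.$$

Apply Lemma 3.3 and (2.1), and take the infimum over $G,G'$. Set $Z=12+Y/\tau_N^2$. The choice $b^2=\tau_N/\sqrt{\omega_N}\le1$ gives (3.1), and $b=1$ gives (3.2). □

*Remark 3.5.* Theorem 3.4 is a quantitative analogue of Massey's observation [6] that two linear recurrences whose outputs first differ at position $N+1$ have total length greater than $N$. Martingale expansions like Lemma 3.2 are standard for random decaying recursions [8, 9]. Hankel rank is used for $H^2$ lower bounds in [10] and [1, Section 11]. Here it is applied to the contrast between two processes.

## 4. Typical Lower Bounds: At Most Two Lags per State

To use the pair inequality when $N$ is only slightly larger than $2r$, we must show that $g$ is small on only a small part of the circle.

### 4.1. Arbitrary context curves

**Theorem 4.1** (Imported log-integrability theorem of Nazarov, Nishry and Sodin [11]). *If $f=\sum_j\epsilon_jc_jz^j$ with $\sum_j|c_j|^2=1$, then $\mathbb E\int\big|\log|f|\big|\,dm$ is bounded by an absolute constant.*

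**Theorem 4.2** (Converse to the shift-register bound). *For each $\lambda>2$ there is $c_\lambda>0$, depending only on $\lambda$, such that every context curve satisfies*

$$\mathbb P\big(\mathcal E_r\ge c_\lambda\,\mathcal E_{\rm ctx}(\lambda r)\big)\ge\tfrac25$$

*for all sufficiently large $r$.*

*Proof.* Put $N=\lfloor\lambda r\rfloor$ and $\delta=(1-2/\lambda)/4$. Obtain $\epsilon'$ from $\epsilon$ by reversing every sign after position $N$. Then $g=2g_N$, and Theorem 3.4 applies conditionally on the first $N+1$ signs.

Let $t=\gamma\sqrt{\tau_N}$ with $0<\gamma<1$. By Theorem 4.1,

$$\mathbb E\,m\{|g|<t\}\le C/\log(1/\gamma).$$

Choose $\gamma=\gamma(\lambda)$ so that $m\{|g|<t\}\le\delta$ with probability at least $9/10$. On this event, $\Delta(t)\ge2\delta$ for large $r$.

Since $\omega_N\to0$, we also have $\sqrt{\omega_N}Z\le\delta\gamma^2$ with probability at least $9/10$ for large $r$. By (3.1), with probability at least $4/5$,

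$$\max(\mathcal E_r,\mathcal E_r')\ge\delta\gamma^2\tau_N/96.$$

The two defects have the same law, and $\tau_N\sim\mathcal E_{\rm ctx}(N)$. The claim follows with $c_\lambda=\delta\gamma^2/100$. □

### 4.2. Almost sure bounds

**Assumption 4.3** (Diminishing returns). The context curve is convex for large $L$, and $\mathcal E_{\rm ctx}(L)=O((\log L)^{-9})$.

**Theorem 4.4** (Almost sure converse). *For each $\lambda>2$ there is $c_\lambda>0$, depending only on $\lambda$, with the following property. Under Assumption 4.3, almost surely,*

$$c_\lambda\,\mathcal E_{\rm ctx}(\lambda r)\le\mathcal E_r\le\mathcal E_{\rm ctx}(r)\qquad\text{for all sufficiently large }r.$$

*Proof.* Convexity says that $v_{n-1}\rho_n^2$ is eventually nonincreasing. Hence $\rho_n^2\le2\rho_k^2$ for $n\ge k$ and large $k$. The decay assumption gives $\omega_N=O((\log N)^{-9/2})$.

Fix $2<\lambda_0<\lambda_1<\lambda_2<\lambda_3<\lambda$. Put $N_i=\lfloor\lambda_ir\rfloor$ and $\delta=(1-2/\lambda_0)/4$. We show that, for a suitable $c=c(\lambda)$, the event $B_r=\{\mathcal E_r<c\tau_{N_3}\}$ satisfies

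$$\mathbb P(B_r)^2=O\big((\log r)^{-9/4}\big).\tag{4.1}$$

Suppose $\epsilon'$ copies a fixed initial segment of $\epsilon$ and is independent of it afterwards. Conditioning on that segment and using Cauchy–Schwarz gives

$$\mathbb P(B_r)^2\le\mathbb P(\epsilon\in B_r,\ \epsilon'\in B_r).$$

We bound the right side in two cases.

*Case 1: some $N\in[N_0,N_3]$ has $\rho_{N+1}^2\le r^{-1/2}\tau_N$.* Then $\rho_n^2\le2r^{-1/2}\tau_N$ for all $n>N$. Copy the first $N$ signs, and put $t=\gamma\sqrt{\tau_N}$.

Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals one on the unit disc and vanishes outside the disc of radius two. Set

$$F=\int\chi(g/t)\,dm\ \ge\ m\{|g|<t\}.$$

At each point of $\mathbb T$, either the real or the imaginary part of $g$ has variance at least $\tau_N$. The Berry–Esseen theorem therefore gives $\mathbb EF\le C(\gamma+r^{-1/4})$, with $C$ absolute. Choose $\gamma$ so that $C\gamma\le\delta/4$.

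Regard $\Psi=(\nabla\chi)(g/t)$ as a bounded complex function on $\mathbb T$. By Taylor's formula, reversing $\epsilon_n$ or $\epsilon_n'$ changes $F$ by at most

$$2\rho_nt^{-1}|\widehat\Psi(n-N-1)|+C\rho_n^2t^{-2}.$$

By Bessel's inequality, the squares of these changes sum to $O(r^{-1/2})$. The Efron–Stein inequality gives $\operatorname{Var}F=O(r^{-1/2})$, so $\mathbb P(F>\delta)=O(r^{-1/2})$.

Now apply (3.1) as in Theorem 4.2. Outside an event of probability $O(r^{-1/2}+\sqrt{\omega_N})$, we have $48S\ge\delta\gamma^2\tau_N$. With $c=\delta\gamma^2/96$, this prevents both sequences from lying in $B_r$. Thus (4.1) holds.

*Case 2: every $N\in[N_0,N_3]$ has $\rho_{N+1}^2>r^{-1/2}\tau_N$.* Then $\tau_{N+1}\le(1-r^{-1/2})\tau_N$ throughout this range. So there is $a=a(\lambda)>0$ such that, for large $r$,

$$\tau_N\le e^{-a\sqrt r},\qquad\tau_{N_3}\le e^{-a\sqrt r}\tau_N\qquad(N_1\le N\le N_2).$$

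Copy the first $N_1$ signs. Except with probability $2^{N_1-N_2}$, the sequences first differ at a position $N+1\le N_2$. Condition on $N$ and on both sequences through that position. The later signs remain independent and fair.

The function $f=g/(2\sqrt{\tau_N})$ satisfies $\|f\|\le1$ and $|f(0)|\ge r^{-1/4}$. Jensen's inequality $\log|f(0)|\le\int\log|f|\,dm$ gives

$$\int\log_-|f|\,dm\le1+\tfrac14\log r\le\log r.$$

Hence $m\{|g|<t\}\le\delta$ for $t=2r^{-1/\delta}\sqrt{\tau_N}$, and so $\Delta(t)\ge2\delta$ for large $r$. If both sequences lie in $B_r$, dividing (3.2) by $\tau_N$ yields

$$8\delta r^{-2/\delta}\le e^{-a\sqrt r}\big(e^{o(\sqrt r)}+Z\big).$$

This forces $Z\ge e^{a\sqrt r/2}$, an event of probability $O(e^{-a\sqrt r/2})$. Again (4.1) holds.

Finally, fix $1<\theta<\lambda/\lambda_3$ and let $r_j=\lceil\theta^j\rceil$. By (4.1), $\sum_j\mathbb P(B_{r_j})<\infty$. Almost surely, for large $j$ and $r_{j-1}<r\le r_j$,

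$$\mathcal E_r\ge\mathcal E_{r_j}\ge c\,\tau_{\lfloor\lambda_3r_j\rfloor}\ge\tfrac c2\,\mathcal E_{\rm ctx}(\lambda r).\qquad\square$$

**Corollary 4.5** (Typical power laws). *If the context curve is convex and $\mathcal E_{\rm ctx}(L)\asymp L^{-\nu}$ for some $\nu>0$, then almost surely $\mathcal E_r\asymp r^{-\nu}$. In particular, for $0<|d|<1/2$, almost every process with the context curve of FARIMA$(0,d,0)$ satisfies*

$$c\,\frac{d^2}{r}\le\mathcal E_r\le(1+o(1))\frac{d^2}{r}$$

*for large $r$, with an absolute constant $c>0$.*

*Proof.* Apply Theorem 4.4 with $\lambda=3$. For fractional noise, $\alpha_n=d/(n-d)$ [12]. Its context curve is therefore convex and asymptotic to $d^2/L$. □

## 5. Phase Hankel Operators and Upper Bounds for All Signs

In this section the signs are arbitrary, and $\mathcal E_{\rm ctx}(L)=O(L^{-\nu})$ for some $\nu>1$. Cauchy–Schwarz on dyadic blocks gives $\sum|\alpha_n|<\infty$, so Theorem 2.4(iv) applies.

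Let $\beta_n$ be the Fourier coefficients of the phase function $q=\overline D/D$. Let $s_0\ge s_1\ge\cdots$ be the singular values of the Hankel matrix $H=(\beta_{i+j+1})_{i,j\ge0}$.

### 5.1. From phase coefficients to predictors

**Theorem 5.1** (Imported Adamyan–Arov–Krein theorem [13, Chapter 4]). *If $H$ is compact, there are a Blaschke product $B$ of degree at most $r$ and $F\in H^\infty$ such that $\|q-B\overline F\|_\infty\le s_r$.*

Both functions can be taken with real coefficients. Indeed, $H$ is real, so its unique best Hankel approximant of rank at most $r$ is real. Thus $B$ can be taken real, and $F$ can then be symmetrized.

**Lemma 5.2** (Phase bounds). *For every $L$,*

$$\sum_{n>L}\beta_n^2\le\mathcal E_{\rm ctx}(L).$$

*Moreover, $\mathcal E_r\le s_r^2/(1-s_r)^2$ whenever $s_r<1$. In particular, $\mathcal E_r\le(1+o(1))s_r^2$, and $\mathcal E_r\le Cs_r^2$ for all $r$.*

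*Proof.* The function $\overline DA_L$ has no frequency above $L$, and $\|q-\overline DA_L\|=\|1-DA_L\|$. This proves the first claim. Summing over $L$ shows that $H$ is Hilbert–Schmidt.

For the second claim, put $\eta=B\overline F/q$, so that $\|\eta-1\|_\infty\le s_r$. Let $\Pi$ be the projection onto $\overline{H^2}$. A Neumann series gives $k\in\overline{H^2}$ with $\Pi(\eta k)=1$ and $\|k\|\le(1-s_r)^{-1}$. Then

$$\eta k\in1+zH^2,\qquad\|\eta k-1\|=\|(I-\Pi)((\eta-1)k)\|\le\frac{s_r}{1-s_r}.$$

The function $G=A\eta k=B\,\overline{FA}\,k$ lies in $H^2\cap B\overline{H^2}$, has real coefficients, and satisfies $G(0)=1$. Write $B=\pm z^n\overline Q/Q$, where $\deg Q\le n\le r$, $Q(0)=1$, and $Q$ has no zeros in $\overline{\mathbb D}$. Then $QG\in H^2\cap z^n\overline{H^2}$ is a polynomial of degree at most $n$. Hence $G\in\mathcal G_r$. Since $GD=\eta k$, the equality case of (2.1) finishes the proof. □

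We record two further inequalities. If $W_L\ge0$ is nondecreasing and $W_{-1}=0$, summation by parts gives

$$\sum_{L\ge0}W_L\beta_{L+1}^2\le\sum_{L\ge0}(W_L-W_{L-1})\,\mathcal E_{\rm ctx}(L).\tag{5.1}$$

Next, let $0<x_0\le x_1\le\cdots$ be bounded, and put $M=(x_ix_j\beta_{i+j+1})$. Then $H=X^{-1}MX^{-1}$ with $X=\operatorname{diag}(x_i)$. Taking norms of exterior powers gives Horn's inequality

$$\prod_{k<n}s_k^2\le\prod_{k<n}x_k^{-4}s_k(M)^2\qquad(n\ge1).\tag{5.2}$$

### 5.2. Power-law curves

**Theorem 5.3** (Universal gain over the shift register). *Let $\nu>1$ and $K=\limsup_LL^\nu\mathcal E_{\rm ctx}(L)<\infty$. For every choice of signs,*

$$\liminf_{r\to\infty}r^\nu\mathcal E_r\le\frac{\Gamma\big(\frac{\nu+1}2\big)^2}{\Gamma(\nu)}\,K.$$

*The factor multiplying $K$ is less than one.*

*Proof.* Fix $n$ and take $x_i=\min(i+1,n)^{(\nu-1)/4}$. Put $I_\nu=\Gamma(\frac{\nu+1}2)^2/\Gamma(\nu+1)$. Comparison with the beta integral gives, uniformly in $n$ as $L\to\infty$,

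$$\sum_{i+j=L}x_i^2x_j^2\le(I_\nu+o(1))(L+1)^\nu.$$

The same sum is also at most $(L+1)n^{\nu-1}$.

Use the first bound and (5.1) for $L\le n$. For $L>n$, the second bound and a dyadic decomposition give a bounded contribution. Thus

$$\|M\|_{\rm HS}^2\le(K\nu I_\nu+o(1))\log n.$$

By Weyl's majorization lemma [15], the product inequalities (5.2) imply the corresponding inequality for sums of any positive power. Hölder's inequality then gives

$$\sum_{k<n}s_k^{2/\nu}\le\Big(\sum_{k<n}\frac1{k+1}\Big)^{1-1/\nu}\|M\|_{\rm HS}^{2/\nu}\le\big((K\nu I_\nu)^{1/\nu}+o(1)\big)\log n.$$

Hence $\liminf k^\nu s_k^2\le K\nu I_\nu$, and Lemma 5.2 proves the bound. The last assertion follows from strict log-convexity of $\Gamma$. □

### 5.3. Faster curves

Call $\varphi:[0,\infty)\to\mathbb R$ a *rapid profile* if it is continuous, increasing, and $C^1$ on $(0,\infty)$, and if its local exponent $\nu(x)=x\varphi'(x)$ is nondecreasing and unbounded.

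**Proposition 5.4** (Product bound). *Suppose $\mathcal E_{\rm ctx}(L)=O(e^{-\varphi(L)})$ for a rapid profile $\varphi$. There is $C$ such that, for large $n$ and all $u_0\le\dots\le u_n$ satisfying $u_i+u_j\le\varphi(i+j)$,*

$$\sum_{r<n}\log\mathcal E_r\le-2\sum_{i<n}u_i+n\log\big(C\nu(2n)\big).$$

*Proof.* Take $x_i=\exp(u_{\min(i,n)}/2)$. Then

$$\sum_{i+j=L}x_i^2x_j^2\le W_L:=(L+1)e^{\varphi(\min(L,2n))}.$$

For $2\le L\le2n$,

$$e^{-\varphi(L)}(W_L-W_{L-1})\le1+L\big(\varphi(L)-\varphi(L-1)\big)\le1+2\nu(2n).$$

For $L>2n$, the left side is at most $(2n/L)^{\nu(2n)}\le(2n/L)^2$. By (5.1), $\|M\|_{\rm HS}^2\le Cn\nu(2n)$.

The arithmetic–geometric mean inequality gives $\prod_{k<n}s_k(M)^2\le(C\nu(2n))^n$. Now apply (5.2) and Lemma 5.2. □

*Remark 5.5.* Reducing a spectrum by Hankel approximation of its phase goes back to Jonckheere and Helton [14]. Estimating products of singular values by weighting a Hankel operator on both sides is Parfenov's idea [3]. Linear $u_i$ and $\varphi$ correspond to his geometric setting.

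## 6. Matched Exchange Laws

A lower bound on each defect and a matching upper bound on their product together determine each defect asymptotically.

### 6.1. Between power-law and exponential decay

**Theorem 6.1** (Two-lag law). *Suppose $\mathcal E_{\rm ctx}(L)\asymp e^{-\varphi(L)}$ for a concave rapid profile $\varphi$.*

(i) *For every choice of signs, $\limsup_r\Lambda_r\ge2$.*

(ii) *If the context curve is eventually convex, then $\Lambda_r\to2$ almost surely.*

*Proof.* Concavity gives $\nu(2x)\le2\nu(x)$. It also makes $u_i=\varphi(2i)/2$ admissible in Proposition 5.4. With $y_r=\log\mathcal E_r+\varphi(2r)$, we obtain

$$\sum_{r<n}y_r\le o\big(n\nu(n)\big).\tag{6.1}$$

For (i), suppose that $\Lambda_r\le\lambda$ for all large $r$, where $1\le\lambda<2$. Then $\mathcal E_r\ge\mathcal E_{\rm ctx}(\lambda r)$, so

$$y_r\ge\nu(r)\log(2/\lambda)-C.$$

Since $\nu(r)\ge\nu(n)/2$ for $r\ge n/2$, this contradicts (6.1).

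For (ii), apply Theorem 4.4 with $\lambda=2+\delta$ for every rational $\delta>0$. Since $\nu$ is unbounded, almost surely $\mathcal E_r\ge\mathcal E_{\rm ctx}((2+2\delta)r)$ for large $r$. Hence $\limsup\Lambda_r\le2$.

The same theorem and concavity give $y_r\ge-\delta\nu(r)-O(1)$ for every such $\delta$. Therefore $\sum_{r<n}(y_r)_-=o(n\nu(n))$. By (6.1),

$$\sum_{r<n}(y_r)_+=o\big(n\nu(n)\big).\tag{6.2}$$

Suppose $\Lambda_n\le2-4\delta$ for some $0<\delta\le1/4$ and infinitely many $n$. For $(1-\delta)n\le r<n$, monotonicity of the state curve gives

$$y_r\ge\varphi((2-2\delta)n)-\varphi((2-4\delta)n)-C\ge\delta\nu(n)-C.$$

This contradicts (6.2). □

*Remark 6.2.* The theorem covers $\varphi(x)=\kappa x^p$ for $0<p\le1$, as well as $\varphi(x)=\log^2(e+x)$. It shows that Theorems 4.2 and 4.4 fail for every $\lambda<2$. The exceptional null set in (ii) can be nonempty: an invertible MA(1) process has a convex exponential context curve and $\mathcal E_1=0$.

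### 6.2. Beyond exponential decay

**Theorem 6.3** (Sign-independent exchange law). *Suppose $-\log\mathcal E_{\rm ctx}(L)\sim\kappa L^p$, where $\kappa>0$ and $p>1$. For every choice of signs,*

$$-\log\mathcal E_r\sim(1+p)\kappa r^p,\qquad\Lambda_r\to(1+p)^{1/p}.$$

*Proof.* For a nonzero entire function $F$, put

$$\mathsf L_F(x)=\log\|F(e^x\,\cdot)\|,\qquad\mathsf N_F(x)=\int\log|F(e^xz)|\,dm(z).$$

Both are convex and nondecreasing, and $\mathsf N_F\le\mathsf L_F$. For a polynomial of degree at most $r$, both have slopes at most $r$, and

$$\log\max_{|z|=e^x}|F|\le\mathsf N_F(x)+r\log2.$$

Let $f(y)=\kappa y^p/2$. Its Legendre transform $f^*(x)$ is a positive multiple of $x^{p'}$ for $x\ge0$, where $p'=p/(p-1)$.

*Step 1: growth of $A$.* Write $A=\sum a_jz^j$. Since $|D|$ is bounded above and below, $\sum_{j>L}a_j^2\asymp\mathcal E_{\rm ctx}(L)$. Thus $|a_j|\le e^{-(1+o(1))f(j)}$, and $A$ is entire.

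Put $\mathsf M(x)=\log\max_{|z|=e^x}|A|$. The coefficient bound, together with

$$e^{2\mathsf M(x)}\ge e^{2Lx}\sum_{j>L}a_j^2\qquad(x\ge0,\ L\ge0),$$

gives $\mathsf M(x)\sim f^*(x)$.

In particular, $A$ has order zero, so $A=\prod_k(1-z/z_k)$. Write $|z_k|=e^{t_k}$. By Jensen's formula, $\mathsf N_A(x)=\sum_k(x-t_k)_+$. Hence

$$\#\{k:t_k\le x\}\le\mathsf N_A(2x)/x=O(x^{p'-1}).$$

The product formula now gives

$$\mathsf N_A(x)\le\mathsf M(x)\le\mathsf N_A(x)+\sum_ke^{-|x-t_k|}=\mathsf N_A(x)+O(x^{p'-1}).$$

Therefore $\mathsf N_A\sim f^*$ as well.

*Step 2: the lower bound.* Fix a small $\delta>0$, and put $x_i=(1+i\delta)f'(r)$ for $i=1,2,3$. Let $P/Q\in\mathcal G_r$ and $E=QA-P$. By Step 1, uniformly in $Q$,

$$\mathsf L_{QA}(x_i)=\mathsf N_Q(x_i)+f^*(x_i)+o(r^p).\tag{6.3}$$

On $[x_1,x_2]$, the slope of $f^*$ is at least $(1+\delta)^{1/(p-1)}r$, while that of $\mathsf L_P$ is at most $r$. So $\mathsf L_{QA}-\mathsf L_P$ increases by more than $2\log2$ across this interval when $r$ is large.

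At one endpoint $x\in\{x_1,x_2\}$, the norms of $QA$ and $P$ therefore differ by a factor of at least two. With $U=\max(\mathsf L_{QA},\mathsf L_P)$, the triangle inequality gives

$$\mathsf L_E(x)\ge U(x)-\log2,\qquad\mathsf L_E(x_3)\le U(x_3)+\log2.$$

By (6.3), the chord slope of $\mathsf L_E$ on $[x,x_3]$ is at most

$$r+(f^*)'(x_3)+o(r)=(2+O(\delta))r.$$

Also $\mathsf N_Q(x)\ge\log|Q(0)|=0$, and $f^*(x)\ge f^*(f'(r))=(p-1)f(r)$. Convexity of $\mathsf L_E$ yields

$$\mathsf L_E(0)\ge(p-1)f(r)-(2+O(\delta))rf'(r)=-(p+1+O(\delta))f(r).$$

On $\mathbb T$ we have $|Q|\le2^r$, so $\|A-P/Q\|\ge2^{-r}\|E\|$. Since $\mathcal E_r\asymp\inf_{G\in\mathcal G_r}\|A-G\|^2$ and $\delta$ is arbitrary,

$$y_r:=\log\mathcal E_r+(1+p)\kappa r^p\ge-o(r^p).\tag{6.4}$$

*Step 3: the upper bound.* Apply Proposition 5.4 to $\varphi(x)=\kappa'x^p$, where $\kappa'<\kappa$, with

$$u_i=\tfrac12\varphi(n)+\varphi'(n)\big(i-\tfrac n2\big).$$

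These weights are admissible because $\varphi$ lies above its tangent at $n$. They satisfy $2\sum_{i<n}u_i=n\varphi(n)-n\varphi'(n)$. Letting $\kappa'\uparrow\kappa$ gives $\sum_{r<n}y_r\le o(n^{p+1})$. With (6.4), this implies

$$\sum_{r<n}(y_r)_+=o(n^{p+1}).$$

If $y_n\ge\delta n^p$, monotonicity of $\mathcal E_r$ gives $y_r\ge\delta n^p/2$ for a fixed positive proportion of the indices $r<n$. This can happen only finitely often. Hence $y_r=o(r^p)$, which proves both assertions. □

*Remark 6.4.* Levin and Lubinsky [5] obtain precise rational approximation asymptotics for entire functions under regularity conditions on ratios of successive Taylor coefficients. Theorem 6.3 assumes only the logarithmic asymptotics of the context curve.

### 6.3. Interpretation

For convex context curves $\mathcal E_{\rm ctx}(L)\asymp e^{-\kappa L^p}$ with $p>0$, the two theorems combine into the almost sure law

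$$\boxed{\ \lim_{r\to\infty}\Lambda_r=\min\big\{2,\ (1+p)^{1/p}\big\}.\ }$$

For convex curves asymptotic to $KL^{-\nu}$ with $K>0$ and $\nu>1$, Theorems 4.4 and 5.3 give, almost surely,

$$1<\left(\frac{\Gamma(\nu)}{\Gamma(\frac{\nu+1}2)^2}\right)^{1/\nu}\le\limsup_{r\to\infty}\Lambda_r\le\inf_{\lambda>2}\lambda c_\lambda^{-1/\nu}.$$

Both bounds tend to $2$ as $\nu\to\infty$.

The large advantage of states over windows for MA(1) and fractional noise thus depends on their particular PACF signs. It cannot be inferred from their context curves.

## 7. Next Technical Targets

The results concern scalar processes and linear time-invariant states. They leave the following questions open.

(1) For a fixed power-law curve we have determined the typical state exponent, but not the exchange rate. Does $\Lambda_r$ converge almost surely, and to what value?

(2) The constraints $u_i+u_j\le\varphi(i+j)$ are dual to an assignment problem with cost $\varphi(i+j)$. The two regimes of Section 6 correspond to the identity and the order-reversing assignments. Does the optimal assignment determine the typical state curve for profiles that are neither concave nor convex?

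(3) Changing the signs of the canonical matrix PACF preserves all prediction error covariances [1, Corollary 9.20]. Under which nondegeneracy conditions is one state typically worth $2/q$ vector lags of a $q$-variate process?
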